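# The Marginal Function of the Bilevel Programming Problem: A Necessary and Sufficient Qualification for Lipschitz Continuity under Canonical Perturbations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimality conditions for the bilevel programming problem (BLPP) that use the marginal function of the second level usually need this function to be Lipschitz. Chen and Florian secure the property by a second-order constraint qualification of Rockafellar, which may hold when the Mangasarian–Fromovitz qualification fails. We ask what this qualification says about the feasible region and whether it is necessary, and we answer both questions for twice continuously differentiable inequality constraints.

Rockafellar's qualification holds if and only if every nearby point lies within $O(\delta)$ of a convex combination of points that are at distance $O(\sqrt\delta)$ from it and lower all active constraints by $\delta$. It is not necessary. We give a strictly weaker second-order qualification. It holds at a point if and only if the marginal function is locally Lipschitz for every $C^{1,1}$ objective having that point as its unique solution, when the parameter, the right-hand sides and the linear part of the objective are all perturbed. No condition on the derivatives at the point alone, of any order, is equivalent to it. For $C^2$ data, the upper estimate of the generalized gradient and, under partial calmness, the optimality conditions for the BLPP extend to the new qualification.

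**Keywords:** bilevel programming; marginal function; Lipschitz continuity; second-order constraint qualification; singular multipliers.

## 1 Introduction

In a bilevel programming problem (BLPP), a leader chooses $x$ and a follower answers with a solution of a program that depends on $x$:

$$
(BLPP)\qquad \min F(x,y)\quad s.t.\quad y\in\arg\min_{z\in Y}\{f(x,z)\mid g(x,z)\le 0\}.
$$

Chen and Florian (1991) replace the second level by the constraints $g\le0$ and $f-v=0$, where the marginal function $v(x)$ is the follower's optimal value, and then apply nonsmooth calculus. This step needs $v$ to be locally Lipschitz, as does much of the later theory (Ye and Zhu (1995), Ye (2019)).

Gauvin and Dubeau (1982) obtain the Lipschitz property from the Mangasarian–Fromovitz constraint qualification (MFCQ). By Robinson (1976), the MFCQ means exactly that the feasible region responds in a Lipschitz way to changes of the right-hand sides. Guo et al. (2014), Mehlitz and Minchenko (2020) and Bai and Ye (2022) give sufficient conditions that take account of how $x$ enters the constraints or of the direction in which it moves.

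Chen and Florian rely on a different result. Rockafellar (1984) proves that $v$ is Lipschitz when there is no nonzero *second-order* singular multiplier, a condition written $\Pi_0^2=\{0\}$. The feasible region may then move by $\sqrt\delta$ under a perturbation of size $\delta$, although the optimal value moves by only $O(\delta)$. In related work, Arutyunov and Izmailov (2005) study sensitivity under relaxed qualifications, Frankowska and Quincampoix (2012) study Hölder regularity of set-valued maps, and Agrachev and Lee (2009) derive Lipschitz continuity of an optimal control cost from a second-order index condition.

Two questions arise. Which property of the feasible region corresponds to $\Pi_0^2=\{0\}$, as Robinson's property corresponds to the MFCQ? And which constraints give a Lipschitz marginal function for every smooth objective? Gould and Tolle (1971) answer the analogue of the second question for the existence of multipliers. We know of no earlier answer to either question for the marginal function.

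This paper answers both for $C^2$ inequality constraints. Necessity refers to canonical perturbations, that is, the right-hand sides and the linear part of the objective vary together with $x$. The main idea is that a smooth objective can be estimated at a *random* feasible point, and then only the mean and the mean square of the displacement matter. Opposite steps of length $\sqrt\delta$ are a familiar device in control representations of curvature flow (Kohn and Serfaty (2006)). They do not suffice here, and we cancel the mean displacement by rare long steps, one pair for each order of magnitude among the singular values of the constraint Jacobian.

Section 2 fixes the notation and states the new qualification. Section 3 proves that it is necessary and sufficient. Section 4 gives the primal form of Rockafellar's qualification. Section 5 treats optimality conditions and some special constraints, and Section 6 concludes.

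## 2 Preliminaries and Problem Formulation

Let $g:\mathbf R^n\times\mathbf R^q\to\mathbf R^m$ be of class $C^2$ and let $Y\subset\mathbf R^q$ be compact. Unless stated otherwise, $f$ is of class $C^{1,1}$, meaning that its gradient is locally Lipschitz. Put

$$Y(x)=\{y\in Y\mid g(x,y)\le0\},\qquad v(x)=\min_{y\in Y(x)}f(x,y),$$

and let $O(x)$ be the set of minimizers. The marginal function under canonical perturbations is

$$V(x,u,a)=\min\{f(x,y)-a^Ty\mid y\in Y,\ g(x,y)\le u\}.\tag{1}$$

Thus $v(x)=V(x,0,0)$. A minimum over the empty set is $+\infty$, and Lipschitz functions are understood to be finite.

A *mixture* is a random vector with finitely many values, and $E$ denotes expectation. If $\varphi$ is $C^{1,1}$, Taylor's formula gives a constant $K$ such that

$$E\varphi(\xi)\le\varphi(y)+K\big(|E\xi-y|+E|\xi-y|^2\big)\tag{2}$$

for every $y\in Y$ and every mixture $\xi$ of points of $Y$. The first proposition explains why mixtures enter the problem. It does not use the form of the constraints.

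**Proposition 1** *Let $X\subset\mathbf R^n$ be bounded, with $Y(x)\ne\emptyset$ for $x\in X$. The following are equivalent.*

*(i) For every $C^{1,1}$ objective, $V(x,0,a)$ is Lipschitz in $x\in X$, uniformly for $a$ in bounded sets.*

*(ii) There is a constant $C$ such that, for all $x,x'\in X$ and $y\in Y(x)$, some mixture $\xi$ of points of $Y(x')$ satisfies $|E\xi-y|+E|\xi-y|^2\le C|x-x'|$.*

**Proof.** Inequality (2), applied at an optimal $y$, shows that (ii) implies (i).

Conversely, apply (i) to $f=\frac12|y|^2$. Then $\operatorname{dist}(p,Y(x))^2$ is Lipschitz in $x$, with one constant $\kappa$ for all $p$ within distance 1 of $Y$. Taking $p=y+e$ gives

$$\min_{z\in Y(x')}\{|z-y|^2-2e^T(z-y)\}\le\kappa|x-x'|\qquad\text{for }|e|\le1.$$

Apply the minimax theorem to the unit ball and the convex hull of the compact set $\{(z-y,|z-y|^2)\mid z\in Y(x')\}$. It yields a mixture with $E|\xi-y|^2+2|E\xi-y|\le\kappa|x-x'|$. □

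We want a criterion in terms of the derivatives of $g$. Fix $(x_0,y_0)$ with $g(x_0,y_0)\le0$. Let $I$ be its active index set and $g_I$ the corresponding part of $g$. If $I$ is empty, the qualifications below hold trivially. Write

$$A(x,y)=\nabla_yg_I(x,y),\qquad A_0=A(x_0,y_0),\qquad Q(w)=\big(\tfrac12w^T\nabla^2_{yy}g_i(x_0,y_0)w\big)_{i\in I}.$$

As $(x,y,h)\to(x_0,y_0,0)$,

$$g_I(x,y+h)-g_I(x,y)=A(x,y)h+Q(h)+o(|h|^2).\tag{3}$$

Vector inequalities, including strict ones, are componentwise, and $\mathbf 1$ is the vector of ones. Subspaces converge when their orthogonal projections do.

We recall the multiplier sets used by Chen and Florian. Let $l=f+\pi^Tg$ and $l_0=\pi^Tg$.

- $\mathcal M(x_0,y_0)$ is the compact family of all limits of $\ker A(x,y)$ along sequences $(x,y)\to(x_0,y_0)$.
- $\Pi^1(x_0,y_0)$ consists of the vectors $\pi\ge0$ that vanish outside $I$ and satisfy $\nabla_yl(x_0,y_0;\pi)=0$.
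- For $f\in C^2$, the set $\Pi^2(x_0,y_0)$ consists of those $\pi\in\Pi^1(x_0,y_0)$ for which $\nabla^2_{yy}l(x_0,y_0;\pi)$ is positive semidefinite on some $M\in\mathcal M(x_0,y_0)$.
- The singular sets $\Pi_0^1$ and $\Pi_0^2$ are obtained by using $l_0$ in place of $l$.

The MFCQ requires $A_0b<0$ for some $b$, and is equivalent to $\Pi_0^1=\{0\}$.

The new qualification uses graphs of the Jacobians in place of their kernels. For $t>0$, define the $q$-dimensional subspace

$$L(x,y,t)=\{(w,r)\in\mathbf R^q\times\mathbf R^I\mid A(x,y)w=t\,r\}.$$

Let $\mathcal L(x_0,y_0)$ be the family of its limits along sequences $(x,y,t)\to(x_0,y_0,0)$. The *second-order Mangasarian–Fromovitz qualification* at $(x_0,y_0)$ is

$$(SMF)\qquad\text{every }L\in\mathcal L(x_0,y_0)\text{ contains a pair }(w,r)\text{ with }r+Q(w)<0.$$

Since $(tb,A(x,y)b)\in L(x,y,t)$ for every $b$, each $L\in\mathcal L(x_0,y_0)$ satisfies

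$$\{0\}\times\operatorname{range}A_0\subset L\subset\ker A_0\times\mathbf R^I.\tag{4}$$

In particular, the MFCQ implies (SMF). Keeping $(x,y)=(x_0,y_0)$ shows that $\ker A_0\times\operatorname{range}A_0$ belongs to $\mathcal L(x_0,y_0)$.

Call $z$ a *$\delta$-improvement* of $(x,y)$ if

$$g_I(x,z)\le g_I(x,y)-\delta\mathbf 1.$$

A statement about improvements holds *locally* if it holds, with one constant $C$, for all $(x,y)$ in a neighborhood of $(x_0,y_0)$ and all $\delta$ in an interval $(0,\delta_0]$. In this language, Robinson's theorem says that the MFCQ holds if and only if locally there is a $\delta$-improvement with $|z-y|\le C\delta$.

We shall use the following *sequential test*. Suppose that every sequence $(x_j,y_j,t_j)\to(x_0,y_0,0)$ with $t_j>0$ has a subsequence along which there are $\eta t_j^2$-improvements, for some fixed $\eta>0$, obeying the required bounds with $O(t_j^2)$ in place of $C\delta$. Then the statement holds locally. Indeed, for some integer $N$ there must be $(t^2/N)$-improvements with bounds $Nt^2$ whenever $(x,y,t)$ is within $1/N$ of $(x_0,y_0,0)$. Otherwise one counterexample for each $N$ would form a sequence with no such subsequence. Now take $\delta=t^2/N$ and $C=N^2$.

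## 3 Lipschitz Continuity of the Marginal Function

The qualification (SMF) supplies one improvement at distance $O(\sqrt\delta)$. Moving to it may change the objective by an amount of order $\sqrt\delta$. The central step is to cancel this first-order effect.

**Proposition 2** *Let (SMF) hold at $(x_0,y_0)$. Then for every $\rho>0$ there is locally a mixture $\xi$ of $\delta$-improvements such that*

$$|\xi-y|\le\rho,\qquad|E\xi-y|+E|\xi-y|^2\le C\delta.\tag{5}$$

**Proof.** We use the sequential test and omit the index $j$. All limits and order symbols refer to $j\to\infty$. Put $A=A(x,y)$.

Choose an orthonormal basis $e_1,\dots,e_q$ of eigenvectors of $A^TA$, so that the vectors $Ae_i$ are pairwise orthogonal. Order it so that $\sigma_i=|Ae_i|$ is nondecreasing in $i$, and put

$$s_i=\max\{\sigma_i,t\}.$$

Pass to a subsequence along which $L(x,y,t)$, $e_i$ and $s_i$ converge, and all ratios $s_i/s_k$ converge in $[0,\infty]$. We also arrange that each $\sigma_i$ is either always zero, or always positive with $Ae_i/\sigma_i$ convergent.

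*Step 1: a first improvement.* By (SMF), the limit of $L(x,y,t)$ contains a pair $(\bar w,\bar r)$ with $\bar r+Q(\bar w)<0$. Let $(w,r)$ be its projection on $L(x,y,t)$, and put $h^0=tw$. By (3), $y+h^0$ is eventually an $\eta t^2$-improvement, for a fixed $\eta\in(0,1]$. Since $|h^0|=O(t)$ and $|Ah^0|=t^2|r|=O(t^2)$, we have

$$e_i^Th^0=O(t^2/s_i),\qquad i=1,\dots,q.$$

Consider sequences of finitely supported positive measures $\mu$ on displacements $h$. We say that $\mu$ has *level $k$* if it has the following three properties.

1. Its mass is at least 1, and $\int|h|^2d\mu=O(t^2)$.
2. Its support shrinks to the origin, and $y+h$ is an $\eta t^2$-improvement for every $h$ in the support.
3. The numbers $d_i=\int e_i^Th\,d\mu$ vanish for $i<k$ and are $O(t^2/s_i)$ for $i\ge k$.

The unit mass at $h^0$ has level 1. Suppose that $\mu$ has level $k$. If $k=q+1$ or $\lim s_k>0$, then $\int h\,d\mu=O(t^2)$, and dividing $\mu$ by its mass gives the required mixture. It is therefore enough to raise the level when $s:=s_k\to0$. This is needed at most $q$ times.

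*Step 2: a direction that can be used with both signs.* Let $k'\ge k$ be the largest index for which $s_{k'}/s$ is bounded. For $i\le k'$ we have $\sigma_i=O(s)$. For $i>k'$ we eventually have $\sigma_i=s_i$, and $\sigma_i/s\to\infty$. Choose $s'\to0$ such that $s/s'\to0$, and $s'/\sigma_i\to0$ for $i>k'$.

The vectors $(e_i,Ae_i/s')$ form an orthogonal basis of $L(x,y,s')$. After normalization they converge to

$$(\lim e_i,\,0)\quad(i\le k'),\qquad(0,\,\lim Ae_i/\sigma_i)\quad(i>k').$$

These limits span a member of $\mathcal L(x_0,y_0)$. By (SMF), there are constants $c_i$ and $\beta>0$ such that the vectors

$$w'=\sum_{i\le k'}c_ie_i,\qquad w''=\sum_{i>k'}\frac{c_i}{\sigma_i}e_i$$

eventually satisfy

$$Aw''+Q(w')\le-\beta\mathbf 1.\tag{6}$$

Note that $sw''\to0$.

*Step 3: cancellation.* By property 3, the vector

$$b=-\frac{s}{t^2}\sum_{i\le k'}d_ie_i$$

is bounded. For a constant $T\ge1$, put

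$$h^\pm=s(b\pm Tw')+T^2s^2w''.$$

Both $Ab$ and $Aw'$ are $O(s)$. Hence (3) gives

$$\frac{g_I(x,y+h^\pm)-g_I(x,y)}{s^2}=T^2\big(Aw''+Q(w')\big)+O(T)+o(1).$$

Here the constant in $O(T)$ does not depend on $T$, and the last term tends to zero for each fixed $T$. By (6), we can fix $T$ so large that the right-hand side is eventually at most $-\mathbf 1$. Since $s\ge t$, both points $y+h^\pm$ are then $\eta t^2$-improvements.

Add to $\mu$ the mass $t^2/(2s^2)$ at each of $h^+$ and $h^-$. Since $|h^\pm|=O(s)$, properties 1 and 2 persist. The first moment changes by

$$\frac{t^2}{s}\,b+T^2t^2w''=-\sum_{i\le k'}d_ie_i+T^2\sum_{i>k'}c_i\frac{t^2}{s_i}\,e_i.$$

The new measure therefore has level $k'+1>k$. □

**Proposition 3** *Let $\emptyset\ne O(x_0)\subset\operatorname{int}Y$, and let the conclusion of Proposition 2 hold at $(x_0,\bar y)$ for every $\bar y\in O(x_0)$. Then $V$ is Lipschitz near $(x_0,0,0)$.*

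**Proof.** Write $\omega=(x,u,a)$ and $\omega_0=(x_0,0,0)$. For each $\bar y\in O(x_0)$, choose $\rho>0$ so that the ball of radius $2\rho$ about $\bar y$ lies in $Y$, and so that the constraints inactive at $(x_0,\bar y)$ are satisfied on this ball for all $\omega$ near $\omega_0$. Property (5) holds for $x$ near $x_0$ and $y$ in an open neighborhood of $\bar y$, which we take within distance $\rho$ of $\bar y$. Finitely many of these neighborhoods cover $O(x_0)$. Let $U$ be their union.

Improvements of $(x_0,\bar y)$ exist arbitrarily close to $\bar y$, and those close enough satisfy all constraints strictly. Hence $\limsup_{\omega\to\omega_0}V(\omega)\le v(x_0)$. It follows that optimal solutions of (1) exist for $\omega$ near $\omega_0$, and that their limit points as $\omega\to\omega_0$ belong to $O(x_0)$. Since $Y$ is compact, they lie in $U$ for $\omega$ near $\omega_0$.

Let $\omega\neq\omega'$ be near $\omega_0$, and let $y$ be optimal for $\omega$. For a fixed constant $\kappa$,

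$$g(x',y)\le u'+\delta\mathbf 1,\qquad\text{where }\delta=\kappa|\omega-\omega'|.$$

Apply (5) at $(x',y)$. Every value of the resulting mixture is feasible for $\omega'$. By (2),

$$V(\omega')\le E[f(x',\xi)-a'^T\xi]\le f(x',y)-a'^Ty+KC\delta\le V(\omega)+\kappa'|\omega-\omega'|,$$

with $\kappa'$ independent of $\omega$ and $\omega'$. Exchanging the two parameters completes the proof. □

We can now answer the second question of the introduction.

**Theorem 1** *Let $g$ be $C^2$, $g(x_0,y_0)\le0$ and $y_0\in\operatorname{int}Y$. The following are equivalent.*

*(a) The qualification (SMF) holds at $(x_0,y_0)$.*

*(b) Locally there is a $\delta$-improvement $z$ with*

$$|z-y|^2+|g_I(x,z)-g_I(x,y)|\le C\delta.\tag{7}$$

*(c) For every $\rho>0$ there is locally a mixture of $\delta$-improvements satisfying (5).*

*(d) The function $V$ is Lipschitz near $(x_0,0,0)$ for every $C^{1,1}$ objective with $O(x_0)=\{y_0\}$.*

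*(e) The function $V$ is Lipschitz near $(x_0,0,0)$ for the single objective $f=\frac12|y-y_0|^2$.*

**Proof.** Propositions 2 and 3 give (a) ⇒ (c) ⇒ (d), and (e) is a special case of (d).

Assume (e). Completing the square shows that

$$D(x,u,p)=\min\{|z-p|^2\mid z\in Y,\ g(x,z)\le u\}$$

is Lipschitz near $(x_0,0,y_0)$. Put $\gamma=\sum_{i\in I}g_i$, and choose $K$ such that

$$\nabla_y\gamma(x,y)^T(z-y)\le\gamma(x,z)-\gamma(x,y)+K|z-y|^2\tag{8}$$

for $y,z\in Y$ and $x$ near $x_0$. For $(x,y)$ near $(x_0,y_0)$, let $u_i=g_i(x,y)$ for $i\in I$ and $u_i=0$ otherwise. Let $p=y+\epsilon\nabla_y\gamma(x,y)$. We fix $\epsilon>0$ so small that $4\epsilon K\le1$ and $p$ stays in the region where $D$ is Lipschitz.

The point $y$ is feasible for $(x,u)$. Hence a minimizer $z$ for $D(x,u-\delta\mathbf 1,p)$ satisfies $|z-p|^2\le|y-p|^2+\kappa\delta$ with a fixed $\kappa$. Expanding the squares and using (8), we get

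$$\tfrac12|z-y|^2+2\epsilon\sum_{i\in I}\big(g_i(x,y)-g_i(x,z)\big)\le\kappa\delta.$$

The point $z$ is a $\delta$-improvement, so every term of the sum is positive. This proves (b).

Assume (b), and let $L=\lim L(x_j,y_j,t_j)$. Take $z_j$ from (b) with $\delta=t_j^2$, and put

$$w_j=(z_j-y_j)/t_j,\qquad r_j=A(x_j,y_j)w_j/t_j.$$

Both sequences are bounded, by (7) and (3). Any limit point $(w,r)$ lies in $L$ and satisfies $r+Q(w)\le-\mathbf 1$. This proves (a). □

By (e), restricting attention to smoother objectives, even to quadratic ones, does not allow a weaker qualification.

For less smooth objectives, on the other hand, the MFCQ is necessary. Suppose that $0\ne\pi\in\Pi_0^1(x_0,y_0)$. Every $z\in Y$ with $g(x_0,z)\le-\delta\mathbf 1$ then satisfies

$$\delta\sum_i\pi_i\le-l_0(x_0,z;\pi)\le K|z-y_0|^2.$$

For $f=|y-y_0|^\beta$ with $1<\beta<2$, this gives $V(x_0,-\delta\mathbf 1,0)\ge c\,\delta^{\beta/2}$ with $c>0$, so $V$ is not Lipschitz.

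## 4 The Primal Form of Rockafellar's Qualification

The mixtures of Proposition 2 may take steps much longer than $\sqrt\delta$, with small probability. We now show that $\Pi_0^2=\{0\}$ holds exactly when such steps can be avoided. The next proof uses penalty functions to obtain second-order information, as in Auslender (1979).

**Proposition 4** *Let $\Pi_0^2(x_0,y_0)=\{0\}$ and $L\in\mathcal L(x_0,y_0)$. Then the convex hull of*

$$\Omega=\{(w,r)\in L\mid r+Q(w)<0\}$$

*contains a point of the form $(0,A_0b)$. In particular, (SMF) holds.*

**Proof.** Write $L=\lim L_j$, where $L_j=L(x_j,y_j,t_j)$, and put $A_j=A(x_j,y_j)$. For $p=(w,r)$, define

$$G_j(p)=\frac{g_I(x_j,y_j+t_jw)-g_I(x_j,y_j)}{t_j^2},\qquad\psi(p)=\max_{i\in I}\,\big(r_i+Q_i(w)\big).$$

By (3), $G_j(p)=r+Q(w)+o(1)$ uniformly for bounded $p\in L_j$.

Suppose that the conclusion fails. We choose a point $\bar p\in L$, a vector $c$ orthogonal to $\{0\}\times\operatorname{range}A_0$, and $C^2$ functions $\Psi_j$ with nonnegative gradients, with the following property. For every $\epsilon>0$, the functions

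$$\Phi_j(p)=c^Tp+\epsilon|p-\bar p|^2+\Psi_j(G_j(p))$$

have local minimizers $p_j$ on $L_j$, for large $j$, with $p_j\to\bar p$.

*Case 1: $\psi$ has a local minimizer $\bar p$ on $L$.* Take $c=0$ and $\Psi_j(s)=j^{-1}\log\sum_ie^{js_i}$. Minimize $\Phi_j$ over the intersection of $L_j$ with a small closed ball about $\bar p$. The functions $\Psi_j$ converge uniformly to the maximum function, and the projection of $\bar p$ on $L_j$ is a competitor. So every limit point of the minimizers minimizes $\psi+\epsilon|p-\bar p|^2$ on the part of $L$ in that ball, and therefore equals $\bar p$.

*Case 2: $\psi$ has no local minimizer on $L$.* Then every point of $L$ with $\psi\le0$, including the origin, lies in the closure of $\Omega$. The convex hull of $\Omega$ is nonempty and open in $L$, and it misses the subspace $\{0\}\times\operatorname{range}A_0$. By separation there is a unit vector $c\in L$, orthogonal to this subspace, such that

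$$c^Tp\ge0\qquad\text{for all }p\in L\text{ with }\psi(p)\le0.\tag{9}$$

Take $\bar p=0$ and $\Psi_j(s)=j\sum_i\max\{s_i,0\}^3$. Let $p_j$ minimize $\Phi_j$ on the unit ball of $L_j$. From $\Phi_j(p_j)\le\Phi_j(0)=0$, every limit point $p$ satisfies $\psi(p)\le0$ and $c^Tp+\epsilon|p|^2\le0$. By (9), $p=0$.

In both cases the minimizers are eventually interior to the ball. Write $p_j=(w_j,r_j)$ and put

$$z_j=y_j+t_jw_j,\qquad B_j=A(x_j,z_j),\qquad\lambda_j=\nabla\Psi_j(G_j(p_j))\ge0.$$

The derivative of $G_j$ at $p_j$ in the direction $(w,r)\in L_j$ is $B_jw/t_j$, and

$$|B_jw/t_j-r|=|(B_j-A_j)w|/t_j\le K|w_j|\,|w|.\tag{10}$$

We claim that $\liminf|\lambda_j|\ge1/m$. In Case 1, the components of $\lambda_j$ sum to 1. In Case 2, differentiate $\Phi_j$ along the projection of $c$ on $L_j$. Since $p_j\to0$, stationarity and (10) give $\liminf|\lambda_j|\ge1$.

Next, stationarity along $(t_jb,A_jb)\in L_j$ gives

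$$\lambda_j^TB_jb=-\big(c+2\epsilon(p_j-\bar p)\big)^T(t_jb,A_jb)\to0\qquad\text{for every }b.\tag{11}$$

Finally, let $w\in\ker B_j$ and $p=(w,A_jw/t_j)\in L_j$. By (10), $|p|^2\le K'|w|^2$ for large $j$, where $K'$ depends on $\bar p$ but not on $\epsilon$. The first derivative of $G_j$ along $p$ vanishes. The second-order necessary condition for $\Phi_j$ therefore gives

$$\sum_{i\in I}\lambda_{j,i}\,w^T\nabla_{yy}^2g_i(x_j,z_j)w\ge-2\epsilon K'|w|^2.\tag{12}$$

Divide (11) and (12) by $|\lambda_j|$, and pass to a subsequence along which $\lambda_j/|\lambda_j|$ and $\ker B_j$ converge. After extension by zeros outside $I$, we obtain a unit vector $\pi\in\Pi_0^1(x_0,y_0)$ and a subspace $M\in\mathcal M(x_0,y_0)$ with

$$w^T\nabla_{yy}^2l_0(x_0,y_0;\pi)w\ge-2m\epsilon K'|w|^2\qquad(w\in M).$$

Let $\epsilon\to0$. Compactness of the unit sphere and of $\mathcal M(x_0,y_0)$ produces a unit vector in $\Pi_0^2(x_0,y_0)$, a contradiction. □

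**Theorem 2** *Let $g$ be $C^2$ and $g(x_0,y_0)\le0$. Then $\Pi_0^2(x_0,y_0)=\{0\}$ if and only if there is locally a mixture $\xi$ of $\delta$-improvements such that*

$$|E\xi-y|+\max|\xi-y|^2\le C\delta,\tag{13}$$

*where the maximum is over the values of $\xi$.*

**Proof.** Let $\Pi_0^2=\{0\}$. We use the sequential test, passing to a subsequence with $L_j\to L$. By Proposition 4, there is a mixture $p$ of points of $\Omega$ with $Ep=(0,A_0b)$. Let $P_j$ be the projection on $L_j$, and put

$$(w_j,r_j)=P_j(p-Ep)+(t_jb,A_jb).$$

This mixture takes values in $L_j$, converges to $p$, and has $Ew_j=t_jb$. By (3), the values of $\xi_j=y_j+t_jw_j$ are eventually $\eta t_j^2$-improvements, for a fixed $\eta>0$. Moreover $E\xi_j-y_j=t_j^2b$ and $\max|\xi_j-y_j|=O(t_j)$. This proves (13).

Conversely, assume (13). Fix $(x,y)$ near $(x_0,y_0)$, put $A=A(x,y)$, and let $\delta\to0$. The mixture $w=(\xi-y)/\sqrt\delta$ satisfies $|w|^2\le C$. Taylor's formula gives $Aw\le O(\sqrt\delta)\mathbf 1$, while (13) gives $E(Aw)=O(\sqrt\delta)$. Together these imply $E|Aw|\to0$, and hence $E\operatorname{dist}(w,\ker A)\to0$.

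Suppose that $\pi\in\Pi_0^2(x_0,y_0)$ has $\sum_i\pi_i=1$. Every value of $\xi$ satisfies $l_0(x,\xi;\pi)-l_0(x,y;\pi)\le-\delta$. Expand to second order, take expectations, divide by $\delta$ and let $\delta\to0$. The result is

$$-1\ge-C|\nabla_yl_0(x,y;\pi)|+\frac C2\min_{w\in\ker A,\ |w|\le1}w^T\nabla_{yy}^2l_0(x,y;\pi)w.$$

Now let $(x,y)\to(x_0,y_0)$ along a sequence that defines the subspace $M$ associated with $\pi$. The right-hand side tends to zero, a contradiction. □

The three qualifications can now be compared by what they require of $\delta$-improvements.

| Qualification | Local requirement |
|---|---|
| MFCQ | one point, with $\lvert z-y\rvert\le C\delta$ |
| $\Pi_0^2=\{0\}$ | a mixture, with $\lvert E\xi-y\rvert+\max\lvert\xi-y\rvert^2\le C\delta$ |
| (SMF) | a mixture near $y$, with $\lvert E\xi-y\rvert+E\lvert\xi-y\rvert^2\le C\delta$ |

## 5 Applications to the BLPP and to Some Special Constraints

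### 5.1 Optimality Conditions

The inclusion in Theorem 1 of Chen and Florian (1991) remains valid under (SMF), although the multiplier sets may be unbounded. Once the Lipschitz property is known, the passage from proximal subgradients to multipliers follows Rockafellar (1982, 1984). The symbol $\partial$ denotes Clarke's generalized gradient.

**Theorem 3** *Let $f$ and $g$ be $C^2$, let $\emptyset\ne O(x_0)\subset\operatorname{int}Y$, and let (SMF) hold at $(x_0,y)$ for every $y\in O(x_0)$. Then $v$ is Lipschitz near $x_0$, and for some constant $\kappa$,*

$$\partial v(x_0)\subset\operatorname{co}\{\nabla_xl(x_0,y;\pi)\mid y\in O(x_0),\ \pi\in\Pi^2(x_0,y),\ |\pi|\le\kappa\}.\tag{14}$$

**Proof.** By Propositions 2 and 3, $W(x,u)=V(x,u,0)$ is Lipschitz near $(x_0,0)$, with a constant $\kappa$. We use two standard facts (Clarke et al. (1998), Chapter 2). The set $\partial v(x_0)$ lies in the $x$-projection of $\partial W(x_0,0)$. The set $\partial W(x_0,0)$ is the convex hull of the limits of proximal subgradients at points tending to $(x_0,0)$.

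Consider a convergent sequence of such subgradients $(\zeta,-\pi)$ at points $(x,u)$, so that $|\pi|\le\kappa$. Let $y$ be optimal for $(x,u)$. We may assume that $y\to\bar y\in O(x_0)$. Let $I$ be the active set at $(x_0,\bar y)$. For each term of the sequence there is a $K$ such that

$$f(x',y')\ge f(x,y)+\zeta^T(x'-x)-\pi^T(u'-u)-K\big(|x'-x|^2+|u'-u|^2\big)$$

whenever $(x',y',u')$ is near $(x,y,u)$ and $g(x',y')\le u'$.

Varying $u'$ alone shows that $\pi\ge0$ and that, eventually, $\pi_i=0$ for $i\notin I$. Now take $u_i'=u_i+g_i(x',y')-g_i(x,y)$ for $i\in I$, and $u'_i=u_i$ otherwise. Then $(x,y)$ is an unconstrained local minimizer of

$$l(x',y';\pi)-\zeta^Tx'+K|x'-x|^2+K|g_I(x',y')-g_I(x,y)|^2.$$

Hence, at $(x,y;\pi)$, we have $\zeta=\nabla_xl$ and $\nabla_yl=0$, and $\nabla^2_{yy}l$ is positive semidefinite on $\ker A(x,y)$. Passing to the limit along a subsequence on which these kernels converge proves (14). □

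The classical qualifications fail for the constraint $f-v=0$ (Ye and Zhu (1995)). We therefore use Ye and Zhu's partial calmness, in its exact penalty form.

**Corollary 1** *Let the assumptions of Theorem 3 hold, let $F$ be $C^2$, and let $y_0\in O(x_0)$. Suppose that, for some $\alpha\ge0$, the point $(x_0,y_0)$ locally minimizes $F+\alpha(f-v)$ subject to $g\le0$. Then there is a vector $\theta\ge0$ with $\theta^Tg(x_0,y_0)=0$ such that, at $(x_0,y_0)$,*

$$0\in\nabla_xF+\alpha[\nabla_xf-\partial v(x_0)]+\nabla_x(\theta^Tg),\qquad 0=\nabla_yF+\alpha\nabla_yf+\nabla_y(\theta^Tg).$$

**Proof.** Replace $Y$ by a small closed ball about $y_0$, and let $\tilde v$ be the resulting marginal function of the objective $F+\alpha f+|y-y_0|^2$. Its only solution at $x_0$ is $y_0$, and $\tilde v-\alpha v$ has a local minimum at $x_0$. Both functions are Lipschitz, so $0\in\partial\tilde v(x_0)-\alpha\,\partial v(x_0)$. Apply (14) to $\tilde v$ and use the convexity of its first-order multiplier set. □

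For the min-max problem, where $f=-F$, no calmness assumption is needed. The leader minimizes $-v$, so at a local minimizer $x_0$ satisfying the assumptions of Theorem 3, the right-hand side of (14) contains zero.

### 5.2 Constraints with Rank Defect One

**Corollary 2** *Suppose that $\operatorname{rank}A_0=|I|-1$ and that the MFCQ fails. Let $0\ne\pi\in\Pi_0^1(x_0,y_0)$, and let $\nu$ be the number of negative eigenvalues of the form $H=\nabla_{yy}^2l_0(x_0,y_0;\pi)$ restricted to $\ker A_0$. Then (SMF) holds if and only if $\nu\ge1$, whereas $\Pi_0^2(x_0,y_0)=\{0\}$ if and only if $\nu\ge2$.*

**Proof.** Regard $\pi$ as a vector in $\mathbf R^I$, so that $\operatorname{range}A_0=\pi^\perp$. Applying (SMF) to $\ker A_0\times\pi^\perp$ gives $\nu\ge1$.

Conversely, let $\nu\ge1$ and $L\in\mathcal L(x_0,y_0)$. By (4), the space $\{r\mid(0,r)\in L\}$ is either $\mathbf R^I$ or $\pi^\perp$. In the first case take the pair $(0,-\mathbf 1)$. In the second case, (4) and a dimension count show that $L$ projects onto $\ker A_0$. Choose $(w,r)\in L$ with $\pi^TQ(w)<0$, and change its sign if necessary so that $\pi^Tr\le0$. Adding a suitable element of $\pi^\perp$ to $r$ makes $r+Q(w)$ a negative multiple of $\mathbf 1$.

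Every $M\in\mathcal M(x_0,y_0)$ has codimension at most one in $\ker A_0$. Thus $\nu\ge2$ implies $\Pi_0^2=\{0\}$, and $\nu=0$ implies $\pi\in\Pi_0^2$. If $\nu=1$, let $h\in\ker A_0$ be an eigenvector of the restricted form for its negative eigenvalue. Since

$$\nabla_yl_0(x_0,y_0+sh;\pi)=sHh+o(s),$$

any limit $M$ of $\ker A(x_0,y_0+sh)$ as $s\downarrow0$ lies in $\{w\in\ker A_0\mid h^THw=0\}$. The form $H$ is positive semidefinite there, so $\pi\in\Pi_0^2$. □

For example, the bilinear constraint $y_1y_2\le x$ has $\nu=1$ at the origin. Theorem 3 covers it, although Rockafellar's qualification fails.

### 5.3 Two Examples

*Example 1.* Let $g=(y_1^2-y_2^2-x_1,\ 2y_1y_2-x_2)$, at the origin. The rank defect is two, and the Hessian of $l_0$ has only one negative eigenvalue for every nonzero $\pi$. Identify $\mathbf R^2$ with $\mathbf C$, so that $g=y^2-x$. Let $z$ be a square root of $y^2-\delta(1+\mathrm i)$ nearest to $y$. Each constraint decreases by exactly $\delta$, and

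$$|z-y|^2\le|z-y|\,|z+y|=\sqrt2\,\delta.$$

Thus (7) holds, and so does (SMF).

If the two constraints are imposed as equations, the same estimate gives square-root stability of the feasible set $\{\pm\sqrt x\}$. However, for real $x,p>0$, the squared distance from $p$ to this set is $(p-\sqrt x)^2$, which is not Lipschitz near the origin. The implication (b) ⇒ (d) of Theorem 1 therefore does not carry over to equality constraints.

*Example 2.* Consider, at the origin,

$$g=\big(-y_1^2,\ \ y_2+\phi(x)y_1,\ \ y_2-\phi(x)y_1\big).$$

If $\phi\equiv0$, take $z_1^2=y_1^2+\delta$ with $z_1y_1\ge0$, and $z_2=y_2-\delta$. Then (7) holds.

Now let $\phi(x)=e^{-1/x^2}$, with $\phi(0)=0$. Improvements at distance $O(\sqrt\delta)$ still exist: keep the same $z_1$ and take $z_2=y_2-\delta-\sqrt\delta$. But for $x\neq0$, every $\delta$-improvement of $(x,0)$ has $|z_1|\ge\sqrt\delta$, and hence

$$|g_2(x,z)-g_3(x,z)|\ge2\phi(x)\sqrt\delta.$$

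This contradicts (7) as $\delta\to0$.

So square-root stability of the feasible region alone does not give the Lipschitz property. Moreover, the two systems have the same derivatives of every order at the origin. Any necessary and sufficient qualification must therefore involve nearby points, as (SMF) does.

## 6 Conclusion

For $C^2$ inequality constraints under canonical perturbations, (SMF) is the weakest qualification that makes the marginal function Lipschitz for all smooth objectives. The stronger qualification used by Chen and Florian is equivalent to a pointwise bound on random feasible steps, where (SMF) asks only for a bound in mean square. Their upper estimate for $\partial v$ and, under partial calmness, their optimality conditions need only (SMF).

Two problems remain open. The first is a criterion in terms of derivatives when equality constraints are present; Example 1 shows that it must take a different form. The second is such a criterion when the right-hand sides are not perturbed. In that setting (SMF) is sufficient but need not be necessary, and Proposition 1 gives only a metric characterization.

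## References

[1] Agrachev, A. and P. Lee (2009), Optimal Transportation under Nonholonomic Constraints, *Transactions of the American Mathematical Society* 361, 6019-6047.

[2] Arutyunov, A.V. and A.F. Izmailov (2005), Sensitivity Analysis for Cone-Constrained Optimization Problems under the Relaxed Constraint Qualifications, *Mathematics of Operations Research* 30, 333-353.

[3] Auslender, A. (1979), Penalty Methods for Computing Points that Satisfy Second Order Necessary Conditions, *Mathematical Programming* 17, 229-238.

[4] Bai, K. and J.J. Ye (2022), Directional Subdifferential of the Value Function, arXiv:2211.12597.

[5] Chen, Y. and M. Florian (1991), The Nonlinear Bilevel Programming Problem: A General Formulation and Optimality Conditions, *Publication CRT-794, Université de Montréal*.

[6] Clarke, F.H., Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski (1998), *Nonsmooth Analysis and Control Theory*, Springer, New York.

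[7] Frankowska, H. and M. Quincampoix (2012), Hölder Metric Regularity of Set-Valued Maps, *Mathematical Programming* 132, 333-354.

[8] Gauvin, J. and F. Dubeau (1982), Differential Properties of the Marginal Function in Mathematical Programming, *Mathematical Programming Study* 19, 101-119.

[9] Gould, F.J. and J.W. Tolle (1971), A Necessary and Sufficient Qualification for Constrained Optimization, *SIAM Journal on Applied Mathematics* 20, 164-172.

[10] Guo, L., G.-H. Lin, J.J. Ye and J. Zhang (2014), Sensitivity Analysis of the Value Function for Parametric Mathematical Programs with Equilibrium Constraints, *SIAM Journal on Optimization* 24, 1206-1237.

[11] Kohn, R.V. and S. Serfaty (2006), A Deterministic-Control-Based Approach to Motion by Curvature, *Communications on Pure and Applied Mathematics* 59, 344-407.

[12] Mehlitz, P. and L.I. Minchenko (2020), R-Regularity of Set-Valued Mappings under the Relaxed Constant Positive Linear Dependence Constraint Qualification with Applications to Parametric and Bilevel Optimization, arXiv:2005.06768.

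[13] Robinson, S.M. (1976), Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems, *SIAM Journal on Numerical Analysis* 13, 497-513.

[14] Rockafellar, R.T. (1982), Lagrange Multipliers and Subderivatives of Optimal Value Functions in Nonlinear Programming, *Mathematical Programming Study* 17, 28-66.

[15] Rockafellar, R.T. (1984), Directional Differentiability of the Optimal Value Function in a Nonlinear Programming Problem, *Mathematical Programming Study* 21, 213-226.

[16] Ye, J.J. (2019), Constraint Qualifications and Optimality Conditions in Bilevel Optimization, arXiv:1910.04072.

[17] Ye, J.J. and D.L. Zhu (1995), Optimality Conditions for Bilevel Programming Problems, *Optimization* 33, 9-27.
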